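\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\uc}{\underline{c}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{\bf Consistent exhaustive model selection for integer-valued\\ time series with a growing number of lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study model selection by penalized Poisson quasi-likelihood when the competing models are all the subsets of $d_n$ lags, added to a general nonlinear component. The number $d_n$ may be as large as the sample size $n$, and the size of a model is not restricted. The conditional distribution is unknown, stochastically increasing in its mean, and has $r>2$ moments. If $d_n=O(n^{r/2-1})$, the critical penalty per parameter is $2\sigma^2\log d_n$, where $\sigma^2$ is explicit and can be estimated. If $d_n$ is a larger power of $n$, a sublinear penalty is consistent over the whole class if and only if it is at least of order $\min\{(nd_n)^{2/r}/n,\ n^{1/r}\log n\}$. The results apply to Poisson, binary and negative binomial models with linear or nonlinear dynamics.

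\section{Introduction}

A penalized criterion weighs the fit of a model against its dimension, and the right weight depends on how many models compete. In a fixed regular family, any penalty that diverges more slowly than the sample size finds the true model. In a regression with independent observations and $d$ candidate variables, a search over subsets calls for a penalty of about $2\log d$ per variable. This goes back to Foster and George (1994); consistency results are due to Chen and Chen (2008, 2012), Kim {\it et al.} (2012) and Fan and Tang (2013), among others.

\medskip
For time series of counts, Diop and Kengne (2020) penalize the Poisson quasi-likelihood studied by Ahmad and Francq (2016), with a charge $\kappa_n$ per parameter. Their Theorem 3.1 proves consistency for a \emph{fixed finite} family of models, under a moment of order larger than $2$ and a condition that ties $\kappa_n$ to the memory of the process. Kengne (2022) showed that every $\kappa_n\to\infty$ with $\kappa_n=o(n)$ works when the Lipschitz coefficients are $O(k^{-\gamma})$ with $\gamma>3/2$, and he obtained strong consistency with penalties of order $\log\log n$. His family is again fixed and finite, as in Kengne (2020) and Diop and Kengne (2021) for real-valued series.

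Growing families have mainly been considered in the nested case. Gassiat and van Handel (2013) treat independent observations. Mendes (2026) treats least squares with martingale errors having exponential moments, and allows $o(\log n)$ nested models for the BIC. For linear models of dependent data, Jirak (2012) selects autoregressive orders from the maximum of the Yule--Walker estimators, and Ing (2020) applies an information criterion along a greedy path.

\medskip
A count series may depend on a few distant lags whose positions are unknown, for instance through several seasonal effects. One then wants to search among all the subsets of many lags. We extend the theorem of Diop and Kengne to this problem, in the following class.

\medskip
\noindent{\bf Class} $\mathcal{OD}(F_\theta)$: A process $\{Y_t,\ t\in\Z\}$ with values in $\N_0=\{0,1,\dots\}$ is in $\mathcal{OD}(F_\theta)$ if
\begin{equation}\label{model}
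Y_t|\F_{t-1}\sim p\big(\cdot\,;F_\theta(Y_{t-1},Y_{t-2},\dots)\big),\qquad
F_\theta(y)=\omega+f_\vartheta(y)+\sum_{k>k_0}\beta_k\,g(y_k).
\end{equation}
Here $\F_t=\sigma(Y_i,\ i\le t)$, $p(\cdot;\lambda)$ is an unknown distribution with mean $\lambda$, and $\theta=(\omega,\vartheta,\beta)$. The function $f_\vartheta$ is a finite-dimensional model of the kind considered by Diop and Kengne, possibly nonlinear and of infinite order. The integer $k_0\geq0$ and the Lipschitz function $g:\N_0\to[0,\infty)$ are known; the main case is $g(y)=y$.

\medskip
We keep the form of their criterion and minimize it over all the subsets of the coordinates of $\vartheta$ and of the lags up to $d_n\le n$. With $r$ moments and $d_n=n$, the smallest consistent penalty is the following.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
moments & $r\ge4$ & $3\le r<4$ & $2<r<3$\\ \hline
critical $\kappa_n$ & $2\sigma^2\log n$ & order $n^{4/r-1}$ & order $n^{1/r}\log n$
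\end{tabular}
\end{center}
The first entry is exact for each process, constant included. The other two are exact over the class. To our knowledge, no consistency theorem was available for this criterion with exponentially many models. The price of the extension is a stochastic monotonicity condition and a conditional moment bound on $p$. Both hold for the Poisson, Bernoulli and negative binomial distributions.

The usual regression argument conditions on the design and takes a union bound over models. It is not available here, because the regressors are the responses themselves and have only polynomial moments. We use instead a concentration inequality that holds on one event common to all the models.

\medskip
Section 2 gives the assumptions and a uniform bound on the quasi-likelihood ratio. The selection results are stated in Section 3 and illustrated in Section 4. All proofs are in Section 5.

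\section{Notation, assumptions and Poisson QMLE}

\subsection{The framework}
Let $\mathcal V$ be a compact convex subset of $\R^q$, $q\geq0$, and let $\Theta\subset\R\times\mathcal V\times\ell^1$ be compact for the $\ell^1$ norm. The process $(Y_t)$ is stationary and ergodic, and belongs to $\mathcal{OD}(F_{\theta^*})$ for some $\theta^*\in\Theta$ with finitely many non-zero coordinates. We fix integers $d_n$ with
\[ d_n\to\infty,\qquad d_n\le n, \]
and we observe $Y_{1-d_n},\dots,Y_n$. The first $d_n$ values serve only as regressors, so the longest lag may be half the length of the series. We use the following objects.
\begin{itemize}
\item $\mathcal I_n$ is the set of the coordinates $\omega,\vartheta_1,\dots,\vartheta_q,\beta_{k_0+1},\dots,\beta_{d_n}$.
\item A model $m$ is a subset of $\mathcal I_n$ that contains $\omega$, and $|m|$ is its cardinality.
\item $\Theta(m)$ is the set of the $\theta\in\Theta$ that vanish outside $m$, and $\Theta_n=\Theta(\mathcal I_n)$.
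\item The true model $m^*$ consists of $\omega$ and of the non-zero coordinates of $\theta^*$.
\item $\M_n$ is any family of models that contains $m^*$ for large $n$. It is \emph{exhaustive} if it contains all the models.
\end{itemize}

\begin{example}\label{ex}
Let $f_\vartheta\geq0$, $0<\underline\omega<\overline\omega$, and let $\varepsilon_l$ decrease to $0$ as slowly as one wishes. The set
\[
\Theta=[\underline\omega,\overline\omega]\times\mathcal V\times\Big\{\beta\ge0:\ \sum_{k\ge l}\beta_k\le\varepsilon_l\text{ for all }l\Big\}
\]
is compact in $\ell^1$, and it does not limit the number of non-zero coefficients. With $q=k_0=0$, $f=0$ and $g(y)=y$, the exhaustive family consists of the $2^{d_n}$ subset INARCH models.
\end{example}

\subsection{Notation and assumptions}
We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell^1$ and supremum norms, $\|V\|_r=(\E|V|^r)^{1/r}$ and $\E_t=\E(\cdot|\F_t)$. The symbol $\partial$ denotes differentiation in $\vartheta$. Set $\lambda_t(\theta)=F_\theta(Y_{t-1},\dots)$, $\lambda_t=\lambda_t(\theta^*)$, $\mu=\E g(Y_0)$ and
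\[
\zeta_t=\frac{Y_t}{\lambda_t}-1,\qquad Z_t=g(Y_t)-\mu,\qquad
X_t=\big(1,\ \partial f_{\vartheta^*}(Y_{t-1},\dots),\ (Z_{t-k})_{k>k_0}\big).
\]
Functions of the infinite past are only evaluated at sequences for which the series below converge.

\begin{enumerate}
\item[(\textbf{A1}):] $F_\theta\ge\uc>0$ for all $\theta\in\Theta$. The map $\vartheta\mapsto f_\vartheta(y)$ is twice continuously differentiable on $\mathcal V$, and there are $\alpha_k\ge0$ with $\sum_{t\ge1}(\sum_{k\ge t}\alpha_k)^2<\infty$ such that
\[ \sup_{\vartheta\in\mathcal V}|\partial^if_\vartheta(y)-\partial^if_\vartheta(y')|\le\sum_{k\ge1}\alpha_k|y_k-y'_k|,\qquad i=0,1,2. \]
\item[(\textbf{A2}):] If $\theta\in\Theta$ and $\lambda_0(\theta)=\lambda_0$ a.s., then $\theta=\theta^*$. There is $c>0$ such that $\E(u'X_0)^2\ge c|u|^2$ for every finitely supported $u$.
\item[(\textbf{A3}):] $|F_{\theta^*}(y)-F_{\theta^*}(y')|\le\sum_ka_k|y_k-y_k'|$ with $a_k\geq0$ and $a=\sum_ka_k<1$. The distribution $p(\cdot;\lambda)$ is stochastically non-decreasing in $\lambda$ on the range of $F_{\theta^*}$.
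\item[(\textbf{A4}):] For some $r\in(2,4]$, $\E Y_0^r<\infty$ and $\E_{-1}(Y_0/\lambda_0)^r$ is bounded by a constant.
\end{enumerate}

Assumption (\textbf{A1}) is the usual Lipschitz condition, and it covers $\alpha_k=O(k^{-\gamma})$ with $\gamma>3/2$. Assumption (\textbf{A2}) is the form taken in infinite dimension by identifiability and by the non-singularity of the information. Assumption (\textbf{A3}) is a standard sufficient condition for the existence of a stationary ergodic solution; see Doukhan and Wintenberger (2008), Davis and Liu (2016) and Aknouche and Francq (2021). If more than four moments exist, we take $r=4$ in (\textbf{A4}).

\subsection{Poisson QMLE}
For $\theta\in\Theta_n$, let $\wh\lambda_t(\theta)=F_\theta(Y_{t-1},\dots,Y_{1-d_n},0,\dots)$ and
\[
\wh L_n(\theta)=\sum_{t=1}^n\big(Y_t\log\wh\lambda_t(\theta)-\wh\lambda_t(\theta)\big),\qquad
\wh\theta(m)\in\underset{\theta\in\Theta(m)}{\mathrm{argmax}}\ \wh L_n(\theta).
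\]
Set $G_n(\theta)=\wh L_n(\theta)-\wh L_n(\theta^*)$ and $\Delta_t(\theta)=\lambda_t(\theta)-\lambda_t$. After centering the regressors, the deviation from $\theta^*$ and its size are
\[
u=u(\theta)=\Big(\omega-\omega^*+\mu\sum_k(\beta_k-\beta_k^*),\ \vartheta-\vartheta^*,\ \beta-\beta^*\Big),\qquad
s=s(\theta)=1+q+\#\{k:\beta_k\ne\beta_k^*\}.
\]
Thus $|u|\le|u|_1\le\sqrt s\,|u|$. Let $S_n$ be the score $\sum_{t=1}^n\zeta_tX_t$, restricted to the coordinates in $\mathcal I_n$, and let $D(\theta)=\E[\Delta_0(\theta)^2/\lambda_0]$. The next bound holds in all the models at once, whatever their dimension.

\begin{prop}\label{prop}
Assume (\textbf{A1})--(\textbf{A4}).
\begin{enumerate}
\item There is $c>0$ such that $D(\theta)\ge c|u|^2$ on $\Theta$. For each $\epsilon\in(0,1)$ there is a constant $K_\epsilon$ such that, for all $\theta\in\Theta_n$,
\begin{equation}\label{basic}
2G_n(\theta)\le2u'S_n-\frac{(1-\epsilon)\,nD(\theta)}{1+K_\epsilon|u|}+o_P(1)\,(n|u|^2+s)+O_P(1)\,|u|_1^2\,s\log n,
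\end{equation}
where the $o_P$ and $O_P$ terms do not depend on $\theta$.
\item $\sup_{\Theta_n}G_n=o_P(n)$, $\ G_n(\wh\theta(m^*))=O_P(1)$ and $|\wh\theta(m^*)-\theta^*|_1=O_P(n^{-1/2})$.
\end{enumerate}
\end{prop}

\section{The model selection procedure and asymptotic results}

\subsection{The penalized contrast}
Given a penalty $\kappa_n\geq0$, which may depend on the data, define
\[
\wh C_n(m)=-2\wh L_n(\wh\theta(m))+\kappa_n|m|,\qquad \wh m_n\in\underset{m\in\M_n}{\mathrm{argmin}}\ \wh C_n(m),
\]
with $\wh C_n(m)=+\infty$ if $\Theta(m)$ is empty. The critical penalty involves the constant
\begin{equation}\label{sigma}
\sigma^2=\frac{\E(Y_0/\lambda_0-1)^2}{\E(1/\lambda_0)}.
\end{equation}
It is the average of the dispersion index $\var(Y_0|\F_{-1})/\lambda_0$ with weight $1/\lambda_0$. In general it differs from the Pearson dispersion, which is the unweighted average.

\subsection{Asymptotic results}
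The first theorem locates the critical penalty when the number of lags is compatible with the tails. For $r=4$ it covers every $d_n\le n$.

\begin{thm}\label{th1}
Assume (\textbf{A1})--(\textbf{A4}), $d_n=O(n^{r/2-1})$ and $\kappa_n=o_P(n)$.
\begin{enumerate}
\item If $\Pb(\kappa_n\ge c\log d_n)\to1$ for some $c>2\sigma^2$, then for any family $\M_n$, exhaustive or not,
\begin{equation}\label{cons}
\Pb(\wh m_n=m^*)\to1\qquad\text{and}\qquad|\wh\theta(\wh m_n)-\theta^*|_1=O_P(n^{-1/2}).
\end{equation}
\item Suppose that $\M_n$ contains $m^*\cup\{\beta_k\}$ for $d_n/2<k\le d_n$. Suppose also that, for some $\eta>0$ and all large $k$, one stays in $\Theta$ when $\theta^*$ is modified by moving $\omega$ by at most $\eta$ and by giving $\beta_k$ a value in $[0,k^{-1/4}]$. If $\Pb(\kappa_n\le c\log d_n)\to1$ for some $c<2\sigma^2$, then $\Pb(\wh m_n=m^*)\to0$.
\end{enumerate}
\end{thm}

With more lags, a spurious lag can link two large observations, and the penalty has to be polynomial. The second theorem gives its exact order.

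\begin{thm}\label{th2}
Let $2<r<4$ and $d_n=\lfloor n^\delta\rfloor$ with $r/2-1<\delta\le1$. Set
\[
\rho_n=\begin{cases}n^{2(1+\delta)/r-1}&\text{if }r\ge1+2\delta,\\ n^{1/r}\log n&\text{if }r<1+2\delta,\end{cases}
\]
and let $\kappa_n=o(n)$ be deterministic.
\begin{enumerate}
\item If $\liminf\kappa_n/\rho_n>0$, then (\ref{cons}) holds for any family $\M_n$ whenever (\textbf{A1})--(\textbf{A4}) hold with this $r$.
\item If $\liminf\kappa_n/\rho_n=0$, there is an i.i.d. sequence satisfying (\textbf{A1})--(\textbf{A4}) with this $r$ for which the exhaustive search among subset INARCH models gives $\liminf\Pb(\wh m_n=m^*)=0$.
\end{enumerate}
\end{thm}

The constant (\ref{sigma}) can be estimated without knowing $p$. Let $\widetilde\theta$ be the estimator $\wh\theta(\wh m_n)$ obtained with the penalty $\sqrt n$, and put
\[
\wh\sigma_n^2=\sum_{t=1}^n\Big(\frac{Y_t}{\wh\lambda_t(\widetilde\theta)}-1\Big)^2\Big/\sum_{t=1}^n\frac1{\wh\lambda_t(\widetilde\theta)}.
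\]

\begin{cor}\label{cor}
Under (\textbf{A1})--(\textbf{A4}), the penalty $\sqrt n$ gives (\ref{cons}), and $\wh\sigma_n^2\to\sigma^2$ in probability. If moreover $d_n=O(n^{r/2-1})$, the penalty $c\,\wh\sigma_n^2\log d_n$ gives (\ref{cons}) for every $c>2$.
\end{cor}

Under (\ref{cons}), $\wh\theta(\wh m_n)=\wh\theta(m^*)$ with probability tending to one. Any limit distribution of the estimator in the true model therefore carries over to the selected estimator. Consider now the two penalties used by Diop and Kengne (2020), with an exhaustive family and $d_n=\lfloor n^\delta\rfloor$.
\begin{enumerate}
\item The BIC, $\kappa_n=\log n$. For $\delta\le r/2-1$, it is consistent if $2\sigma^2\delta<1$. If $2\sigma^2\delta>1$ and $\Theta$ is as in Theorem \ref{th1}(2), it misses $m^*$ with probability tending to one.
\item The penalty $\kappa_n=n^{1/3}$. For $d_n=n$, it is consistent over the class if and only if $r\ge3$.
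\end{enumerate}
Our results concern convergence in probability. They do not decide the borderline case $\kappa_n\sim2\sigma^2\log d_n$.

\section{Some examples}
Take $g(y)=y$, and assume the contraction in (\textbf{A3}). The Poisson and Bernoulli distributions, and the negative binomial distributions with fixed size $\nu$, are stochastically increasing in their mean. For them, $\E_{-1}(Y_0/\lambda_0)^4$ is bounded. If $\bar\lambda=1/\E(1/\lambda_0)$ denotes the harmonic mean of the intensity, then respectively
\[ \sigma^2=1,\qquad \sigma^2=1-\bar\lambda,\qquad\sigma^2=1+\bar\lambda/\nu. \]
In the Bernoulli case we assume $F_{\theta^*}<1$ on binary sequences, which are the only ones that occur.

In the Poisson and negative binomial cases, $\E_{-1}Y_0^4$ is a polynomial of degree $4$ in $\lambda_0$, with leading coefficient $K=1$ and $K=\prod_{i=1}^3(1+i/\nu)$ respectively. So $\|Y_t\|_4\le(K^{1/4}+\epsilon)\|\lambda_t\|_4+C_\epsilon$. If $Ka^4<1$, the chain started from a zero past has bounded fourth moments. It converges in law to the stationary one, by the coupling in Lemma \ref{coupling}, and Fatou's lemma gives (\textbf{A4}) with $r=4$. It remains to check (\textbf{A2}).

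\subsection{Linear dynamic models}
If $F_{\theta^*}$ is affine, $(Z_t)$ is an autoregression driven by the white noise $Y_t-\lambda_t$, and its coefficients have absolute sum less than $1$. Its spectral density is thus bounded and bounded away from zero, that is,
\begin{equation}\label{riesz}
c|b|^2\le\E\Big(\sum_kb_kZ_{-k}\Big)^2\le C|b|^2 .
\end{equation}
This proves (\textbf{A2}) for the subset INARCH models of Example \ref{ex}.

For an INGARCH$(1,1)$ component, take $f_\vartheta(y)=\vartheta_1\sum_{k\ge1}\vartheta_2^{k-1}y_k$, $\mathcal V\subset(0,1)\times[0,1)$ and $k_0=2$. The coefficients of the first two lags are $(\vartheta_1,\vartheta_1\vartheta_2)$. This map is injective with a non-singular Jacobian, so (\textbf{A2}) again follows from (\ref{riesz}).

\subsection{Nonlinear dynamic models}
Let $f_\vartheta(y)=\sum_{i=1}^q\vartheta_i(y_1-\xi_i)_+$ with distinct integer knots $\xi_i\ge1$, let $k_0=0$, and let $p$ be Poisson or negative binomial. The procedure then selects knots and lags together.

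The process is a Markov chain of some order $l$ with positive transition probabilities. Given the values outside a residue class modulo $l+1$, the values inside it are independent and non-degenerate. Bounding the variance by this conditional variance and averaging over the classes gives the lower bound in (\ref{riesz}). The upper bound is in Lemma \ref{conc}.

Suppose that $f_v(Y_{-1})$ lies in the closed span of $1,Z_{-1},Z_{-2},\dots$ for some $v\in\R^q$. Then $f_v(Y_{-1})-b_1Y_{-1}$ is $\F_{-2}$-measurable for some $b_1$. Since $p$ has full support, $f_v$ is affine on $\N_0$, so $v=0$. A finite-dimensional space that meets a closed subspace only at $0$ makes a positive angle with it. This gives the inequality in (\textbf{A2}), and identifiability follows because $F_\theta$ is linear in $\theta$.

\section{Proofs of the main results}

We write $d=d_n$, $\wh\lambda_t=\wh\lambda_t(\theta^*)$, $U_t=1+Y_t/\lambda_t$ and $\psi(z)=z-\log(1+z)$. Sums over $t$ run from $1$ to $n$ unless stated otherwise, and ``w.h.p.'' means with probability tending to one. The positive constants $c,C$ may change from line to line. A \emph{lag vector} is a vector $b$ whose $\omega$ and $\vartheta$ coordinates vanish.

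We use the following facts on a sum $M$ of martingale differences $D_t$, with $[M]=\sum D_t^2$ and $\langle M\rangle=\sum\E_{t-1}D_t^2$.
\begin{itemize}
\item $\|M\|_r^2\le C\sum\|D_t\|_r^2$ for $r\geq 2$, and $\E|M|^\gamma\le C\sum\E|D_t|^\gamma$ for $1<\gamma\le2$. Both follow from the inequality of Burkholder (1973).
\item If $|D_t|\le K$, then $\Pb(M\ge x,\langle M\rangle\le v)\le\exp\{-x^2/(2v+2Kx)\}$ (Freedman, 1975).
\item Since $e^{z-z^2/2}\le1+z+z^2/2$, we have $\E\exp\{hM-h^2([M]+\langle M\rangle)/2\}\le1$ for all real $h$. Hence (Bercu and Touati, 2008)
\begin{equation}\label{BT}
\Pb\big(|M|\ge\sqrt{2xv},\ [M]+\langle M\rangle\le v\big)\le2e^{-x}.
\end{equation}
By Fatou's lemma this also holds for a.s. convergent infinite sums.
\end{itemize}

\subsection{Proof of Proposition \ref{prop}}

The first lemma is the martingale decomposition of separately Lipschitz functions. It is used by Dedecker and Fan (2015) for Markov chains and by Doukhan and Fan (2024) for chains with infinite memory; we prove the version that we need. Let $\pi_0=1$ and $\pi_j=\sum_{k=1}^ja_k\pi_{j-k}$, so that $\sum_j\pi_j=1/(1-a)$. Put $\mathcal P_i=\E_i-\E_{i-1}$.

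\begin{lem}\label{coupling}
The $\sigma$-field $\bigcap_i\F_i$ is trivial. Let $H$ be a function of $(Y_i)_{i\le n}$ with $|H(y)-H(y')|\le\sum_ic_i|y_i-y_i'|$, where $\sum_ic_i<\infty$ and $c_i=0$ for $i>n$. Then $H-\E H=\sum_{i\le n}\mathcal P_iH$, and
\[ |\mathcal P_iH|\le(Y_i+\lambda_i)\sum_{j\ge0}\pi_jc_{i+j}. \]
\end{lem}

\begin{proof}
Run two copies of the chain by applying the quantile function of $p(\cdot;\lambda)$ to the same uniform variables. By stochastic monotonicity, at each step the conditional mean of $|Y-Y'|$ equals $|\lambda-\lambda'|$.

First start them from independent stationary pasts at time $0$. The numbers $e_j=\E|Y_j-Y_j'|$ are bounded and satisfy $e_j\le\sum_ka_ke_{j-k}$ for $j\ge1$. So $\limsup e_j\le a\limsup e_j$, and $e_j\to0$. Hence $\E_iV\to\E V$ in $L^1$ as $i\to-\infty$, for every bounded function $V$ of finitely many coordinates. By density this holds for all integrable $V$. This proves triviality and the decomposition of $H$.

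Next start them at time $i$ from pasts that differ only in $y_i$. By induction, $\E|Y_{i+j}-Y'_{i+j}|\le\pi_j|y_i-y_i'|$. So $\E_iH$ is Lipschitz in $Y_i$ with constant $\sum_j\pi_jc_{i+j}$. Finally, $\E_{i-1}H$ is its average over $y_i\sim p(\cdot;\lambda_i)$, and $\sum_y|Y_i-y|\,p(y;\lambda_i)\le Y_i+\lambda_i$.
\end{proof}

In particular $\sigma^2>0$. Otherwise $Y_t=\lambda_t$ for all $t$, so $Y_0$ would be measurable for $\bigcap_i\F_i$ and thus constant, contrary to (\textbf{A2}).

For an integer $T\ge1$, set $Z_t^T=g(Y_t\wedge T)-\E g(Y_0\wedge T)$. Let $\mathcal L_n(K)$ be the set of the stationary sequences $\phi_t=\phi(Y_t,Y_{t-1},\dots)$ whose Lipschitz coefficient in $Y_{t-k}$ is at most $K(\alpha_k+\gamma_k)$, for some probability vector $\gamma$ on $\{0,\dots,d\}$. Here $\alpha_k=0$ for $k\le0$. Sums of such sequences, Lipschitz functions of them, and products of bounded ones are of the same type.

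\begin{lem}\label{conc}
\begin{enumerate}
\item $\|u'X_0\|_r\le C|u|$ for $u\in\ell^1$. Moreover $\|\sum_kb_k(Z_{-k}-Z^T_{-k})\|_r\le\eta_T|b|$, where $\eta_T\to0$ as $T\to\infty$.
\item There is a random variable $\Xi_n\geq0$ with $\E\Xi_n\le Cn$ such that, for all $K,x,v>0$, all $\phi\in\mathcal L_n(K)$ and all $j\le n$,
\begin{equation}\label{concineq}
\Pb\Big(\Big|\sum_{t=1}^j(\phi_t-\E\phi_0)\Big|\ge K\sqrt{2xv},\ \Xi_n\le v\Big)\le2e^{-x}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
1. For a Lipschitz function $h$, write $\sum_kb_k(h(Y_{-k})-\E h(Y_0))=\sum_{j\ge0}\sum_kb_k\mathcal P_{-k-j}h(Y_{-k})$. For each $j$ the inner sum is a martingale. By Lemma \ref{coupling}, the $L^r$ norm of the total is at most
\[ C|b|\sum_{j\ge0}\min\{\pi_j\,\mathrm{Lip}(h),\|h(Y_0)\|_r\}. \]
Take $h=g$, and note that the other $q+1$ coordinates of $X_0$ are in $L^r$. Then take $h(y)=g(y)-g(y\wedge T)$ and use dominated convergence.

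2. The sum has Lipschitz coefficients at most $K\bar c_i$, where $\bar c_i=\one\{-d<i\le n\}+\sum_t\alpha_{t-i}$. The numbers $c_i'=\sum_j\pi_j\bar c_{i+j}$ are bounded, and their sum is at most $Cn$. Apply Lemma \ref{coupling} and (\ref{BT}) with
\[ \Xi_n=\sum_{i\le n}c_i'^2\{(Y_i+\lambda_i)^2+\E_{i-1}(Y_i+\lambda_i)^2\}. \qedhere\]
\end{proof}

The variable $\Xi_n$ does not depend on $\phi$. So (\ref{concineq}) can be used in exponentially large union bounds, although it needs only two moments. We now prove the proposition.

\medskip\noindent\textbf{(1.) Population quantities.}
Let $W_t=C+\sum_k\alpha_kY_{t-k}\geq 1$, with $C$ so large that $W_t$ bounds $|\partial^if_\vartheta|$, $i\le2$, at the true and at the truncated past. By Taylor's formula, $|\Delta_t-u'X_t|\le W_t|u|^2$. So $\|\Delta_0\|_r\le C|u|$. Define
\[ Q(u)=\E[(u'X_0)^2/\lambda_0],\qquad I(u)=\E[\zeta_0^2(u'X_0)^2]. \]
By (\textbf{A2}), Lemma \ref{conc} and interpolation of $L^2$ between $L^1$ and $L^r$, we have $\E|u'X_0|\ge c|u|$. Also $Q(u)\ge(\E|u'X_0|)^2/\E\lambda_0$. Therefore
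\begin{equation}\label{QD}
c|u|^2\le Q(u)\le C|u|^2,\qquad I(u)\le C|u|^2,\qquad |D(\theta)-Q(u)|\le C|u|^3 .
\end{equation}
The function $D$ is continuous on the compact set $\Theta$ and vanishes only at $\theta^*$. With (\ref{QD}), this gives $D\ge c|u|^2$.

\medskip\noindent\textbf{(2.) The linear part.}
With $\wh\Delta_t=\wh\lambda_t(\theta)-\wh\lambda_t$, we have the identity
\begin{equation}\label{ident}
G_n(\theta)=\sum_t(Y_t/\wh\lambda_t-1)\wh\Delta_t-\sum_tY_t\,\psi(\wh\Delta_t/\wh\lambda_t).
\end{equation}
Let $R_t=\sum_{k\ge t+d}\alpha_kY_{t-k}$. By (\textbf{A1}), (\textbf{A4}) and $d\to\infty$,
\begin{equation}\label{R}
|\wh\lambda_t(\theta)-\lambda_t(\theta)|\le R_t,\qquad|\wh\Delta_t-\Delta_t|\le R_t|u|,\qquad\E\sum_tU_t^2R_t^2\to0 .
\end{equation}
Minkowski's inequality gives $\sum_t\wh\Delta_t^2\le|u|_1^2(\sum_tW_t^2+\sum_{i=1-d}^nZ_i^2)=O_P(n)|u|_1^2$. The first sum in (\ref{ident}) differs from $\sum_t\zeta_t\Delta_t$ by at most $C\sum_tU_tR_t(|\wh\Delta_t|+|u|)$, which is $o_P(\sqrt n)|u|_1$ by the Cauchy--Schwarz inequality. The ergodic theorem in the space of continuous functions on $\mathcal V$ gives $\sup_\vartheta|\sum_t\zeta_t\partial^2f_\vartheta(Y_{t-1},\dots)|=o_P(n)$. Hence, uniformly on $\Theta_n$,
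\begin{equation}\label{lin}
\sum_t(Y_t/\wh\lambda_t-1)\wh\Delta_t=u'S_n+o_P(\sqrt n)|u|_1+o_P(n)|u|^2 .
\end{equation}
Note that $\sqrt n\,|u|_1\le n|u|^2+s$.

\medskip\noindent\textbf{(3.) The curvature.}
We truncate at the scale of $|u|$, as in proofs of restricted strong convexity (Negahban {\it et al.}, 2012). If $|u|<1/n$, then (\ref{basic}) follows from (\ref{lin}) and $\psi\ge0$. Otherwise set
\[ \phi_t(\theta)=\frac{Y_t\wedge T}{\lambda_t^2}\Big(\frac{|\Delta_t|}{|u|}\wedge T\Big)^2 . \]
We have $2\psi(z)\ge z^2/(1+|z|)$, and the right side increases with $|z|$. By (\ref{R}), replacing $\lambda_t,\Delta_t$ by $\wh\lambda_t,\wh\Delta_t$ changes $\phi_t$ by at most $C_TR_t$. So
\begin{equation}\label{curv}
2\sum_tY_t\,\psi(\wh\Delta_t/\wh\lambda_t)\ge\frac{|u|^2}{1+T|u|/\uc}\Big(\sum_t\phi_t(\theta)-o_P(n)\Big).
\end{equation}
Next,
\[
D(\theta)-|u|^2\E\phi_0(\theta)\le\E\Big[\frac{\E_{-1}(Y_0-T)_+}{\lambda_0^2}\Delta_0^2\Big]+\frac1{\uc}\E\big[\Delta_0^2\one\{|\Delta_0|>T|u|\}\big].
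\]
The ratio in the first term is bounded by $1/\uc$ and tends to $0$ a.s. as $T\to\infty$. Since $\|\Delta_0\|_r\le C|u|$ and $r>2$, we can fix $T$ such that $|u|^2\E\phi_0(\theta)\ge(1-\epsilon/2)D(\theta)$ for all $\theta$.

By (\textbf{A1}), $\Delta_t\in\mathcal L_n(C|u|_1)$, so $\phi_t(\theta)\in\mathcal L_n(C_T|u|_1/|u|)$. Group the parameters with $|u|\geq 1/n$ according to the support of $\beta-\beta^*$. In each group choose an $n^{-4}$-net for the distance $|u(\theta)-u(\theta')|_1$. For a given $s$, these nets have at most $(Cn^5)^s$ points in total. Apply (\ref{concineq}) with $x=7s\log n$ and $v$ a large multiple of $n$. Since $\sum_{s\geq1}(Cn^{-2})^s\to0$, we get, uniformly over all the nets,
\begin{equation}\label{dev}
\Big|\sum_t\phi_t(\theta)-n\E\phi_0(\theta)\Big|\le O_P(1)\frac{|u|_1}{|u|}\sqrt{ns\log n}.
\end{equation}
W.h.p., all the $W_t$ and $|Z_i|$ with $1\le t\le n$ and $-d<i\le n$ are at most $\sqrt n$. Moving to the nearest point of the net then changes $\phi_t$ and $\E\phi_0$ by $O(n^{-3/2})$, and $|u|_1/|u|$ by a bounded factor. So (\ref{dev}) holds for all $\theta\in\Theta_n$ with $|u|\ge1/n$. Finally,
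\[ O_P(1)\,|u|\,|u|_1\sqrt{ns\log n}\le\tfrac\epsilon2\,nD(\theta)+O_P(1)\,|u|_1^2\,s\log n . \]
With (\ref{ident}), (\ref{lin}) and (\ref{curv}), this proves (\ref{basic}) with $K_\epsilon=T/\uc$.

\medskip\noindent\textbf{(4.) The second assertion.}
By (\textbf{A4}), each coordinate of $S_n$ has $L^r$ norm at most $C\sqrt n$. So $|S_n|_\infty=O_P(n^{1/2+1/r})=o_P(n)$. As $|u|_1$ is bounded and $\psi\ge0$, (\ref{ident}) and (\ref{lin}) give $\sup_{\Theta_n}G_n=o_P(n)$. On $\Theta(m^*)$ only finitely many coordinates are involved, and (\ref{basic}) gives $G_n\le O_P(\sqrt n)|u|-cn|u|^2+o_P(1)$ w.h.p. The last two claims follow, since $G_n(\wh\theta(m^*))\ge0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th1}}

The first lemma excludes underfitting. It needs no relation between $d$ and $r$.

\begin{lem}\label{reduc}
Suppose that $\kappa_n=o_P(n)$ and that $\kappa_n\ge c\log d$ w.h.p. for some $c>0$. Let $j=|\wh m_n\setminus m^*|$, and let $u,s$ correspond to $\wh\theta(\wh m_n)$. Then $|u|_1=o_P(1)$, and $\wh m_n\supseteq m^*$ w.h.p. For each $\epsilon\in(0,1)$, w.h.p. either $\wh m_n=m^*$, or $j\ge1$, $s\le Cj$ and
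\begin{equation}\label{key}
\kappa_nj\le2G_n(\wh\theta(\wh m_n)),\qquad (1-\epsilon)\kappa_nj\le2u'S_n-(1-\epsilon)\,nQ(u).
\end{equation}
\end{lem}

\begin{proof}
We have $s\le j+C$, and the comparison with $m^*$ gives
\begin{equation}\label{compare}
\kappa_n(|\wh m_n|-|m^*|)\le2G_n(\wh\theta(\wh m_n)).
\end{equation}
By Proposition \ref{prop}(2), $\kappa_ns=o_P(n)$. If $s>n^{1/3}$ and $n$ is large, then $\log n\le4\log d$, because $s\le d+q+1$. So in all cases
\begin{equation}\label{logs}
s\log n\le n^{1/3}\log n+4s\log d=o_P(n),\qquad |u|_1^2s\log n\le o(n)|u|^2+4|u|_1^2s\log d .
\end{equation}
Now (\ref{basic}), (\ref{compare}) and $|S_n|_\infty=o_P(n)$ give $n|u|^2=o_P(n)$. A model that omits a coordinate of $m^*$ has $|u|$ bounded away from $0$, so $\wh m_n\supseteq m^*$ w.h.p.

The set $u(\Theta)$ is compact in $\ell^1$, so the $\ell^1$ and $\ell^2$ topologies coincide on it. Hence $|u|_1=o_P(1)$. By (\ref{logs}), the remainder in (\ref{basic}) is then $o_P(1)(n|u|^2+\kappa_ns)$. Together with (\ref{QD}) and (\ref{compare}), this gives (\ref{key}).
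\end{proof}

We next replace the score by a bounded one. Let $S_{n,k}=\sum_t\zeta_tZ_{t-k}$, and define
\[
\zeta_t^T=\frac{Y_t\wedge T-\E_{t-1}(Y_t\wedge T)}{\lambda_t},\qquad w_t^T=\E_{t-1}(\zeta_t^T)^2,\qquad S^T_{i,k}=\sum_{t=1}^i\zeta_t^TZ_{t-k}^T,
\]
\[
V_{kl}(i)=\sum_{t=1}^iw_t^TZ^T_{t-k}Z^T_{t-l},\qquad\Gamma_{kl}=\E[w_0^TZ_{-k}^TZ_{-l}^T].
\]
By (\textbf{A3}), the mean of a Lipschitz function under $p(\cdot;\lambda)$ is Lipschitz in $\lambda$. So $w_t^T$ is a bounded Lipschitz function of $\lambda_t$, and the terms of $V_{kl}$ belong to $\mathcal L_n(C_T)$. By (\ref{concineq}),
\begin{equation}\label{V}
\max_{k,l\le d}|V_{kl}(n)-n\Gamma_{kl}|=O_P(\sqrt{n\log d}),\qquad\max_{i\le n}\max_{k,l\le d}|V_{kl}(i)-i\Gamma_{kl}|=O_P(\sqrt{n\log n}).
\end{equation}
Truncation reduces the variance, so $w_0^T\le\E_{-1}\zeta_0^2\le C$. By Lemma \ref{conc}, every lag vector satisfies
\begin{equation}\label{Gam}
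\sqrt{b'\Gamma b}\le\sqrt{I(b)}+C\eta_T|b| .
\end{equation}

\begin{lem}\label{trunc}
The variables $|\zeta_0Z_{-k}|^r$, $k\ge1$, are uniformly integrable. If $d=O(n^{r/2-1})$, then for every $\epsilon>0$,
\begin{equation}\label{heavy}
\lim_{T\to\infty}\limsup_{n}\Pb\Big(\max_{k\le d}|S_{n,k}-S_{n,k}^T|>\epsilon\sqrt{n\log d}\Big)=0 .
\end{equation}
In that case also $|S_n|_\infty=O_P(\sqrt{n\log d})$, and
\begin{equation}\label{hess}
\max_{d/2<k\le d}\Big|\frac1n\sum_t\frac{Y_t}{\lambda_t^2}Z_{t-k}^2-\E(1/\lambda_0)\,\E Z_0^2\Big|=o_P(1).
\end{equation}
\end{lem}

\begin{proof}
Let $A_t,B_t$ be stationary adapted sequences depending on $T$, with $|A_t|\le CU_t$ and $|B_t|\le C(1+Y_t)$. Suppose that one of them tends to $0$ a.s. as $T\to\infty$. For $\gamma\in\{2,r\}$, $k\geq1$ and $L\ge0$, (\textbf{A4}) gives
\[
\E_{t-1}|A_tB_{t-k}|^\gamma\le L^\gamma\,\E_{t-1}|A_t|^\gamma+C|B_{t-k}|^\gamma\one\{|B_{t-k}|>L\}.
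\]
Take $L=0$ if $B_t\to0$, and $L$ large if $A_t\to0$. When summing the last term over $t$, bound the sum by the one over all the times in $(-d,n]$. Dominated convergence then gives, as $T\to\infty$,
\[
\sup_k\|A_0B_{-k}\|_r\to0,\qquad\sup_n\frac1n\E\max_{k\le d}\sum_t\E_{t-1}(A_tB_{t-k})^2\to0 .
\]
The martingale $\sum_t\{(A_tB_{t-k})^2-\E_{t-1}(A_tB_{t-k})^2\}$ has an absolute moment of order $r/2\le 2$ at most $Cn\|A_0B_{-k}\|_r^r$. So the maximum of its absolute value over $k\le d$ has mean at most $C(nd)^{2/r}\sup_k\|A_0B_{-k}\|_r^2$. If $d=O(n^{r/2-1})$, then $(nd)^{2/r}=O(n)$, and
\begin{equation}\label{AB}
\sup_n\frac1n\E\max_{k\le d}\sum_t\big\{(A_tB_{t-k})^2+\E_{t-1}(A_tB_{t-k})^2\big\}\to0\qquad(T\to\infty).
\end{equation}

Apply this to the two terms of $\zeta_tZ_{t-k}-\zeta_t^TZ^T_{t-k}=(\zeta_t-\zeta_t^T)Z_{t-k}+\zeta_t^T(Z_{t-k}-Z_{t-k}^T)$. Uniform integrability follows because $\zeta_t^TZ_{t-k}^T$ is bounded. Relation (\ref{heavy}) follows from (\ref{AB}) and (\ref{BT}) with $x=2\log d$ and $v=\epsilon^2n/4$. For fixed $T$, (\ref{BT}) also gives $\max_k|S_{n,k}^T|=O_P(\sqrt{n\log d})$, whence the bound on $|S_n|_\infty$.

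For (\ref{hess}), use the same decomposition with $\sqrt{Y_t}/\lambda_t$ and $\sqrt{Y_t\wedge T}/\lambda_t$ in place of $\zeta_t$ and $\zeta_t^T$. By (\ref{AB}) and Minkowski's inequality in $\R^n$, it suffices to consider $n^{-1}\sum_t(Y_t\wedge T)\lambda_t^{-2}(Z^T_{t-k})^2$. By (\ref{concineq}), this is within $o_P(1)$ of its mean, uniformly in $k\le d$. By tail triviality, the mean tends to $\E[(Y_0\wedge T)\lambda_0^{-2}]\,\E(Z_0^T)^2$ as $k\to\infty$. Now let $T\to\infty$.
\end{proof}

\begin{lem}\label{sparse}
Let $d=O(n^{r/2-1})$, $j_n=o(\sqrt{n/\log d})$ and $\epsilon>0$. W.h.p., for all $1\le j\le j_n$ and all lag vectors $b$ with at most $j$ non-zero entries, all at lags up to $d$,
\[ b'S_n\le\sqrt{2nj\log d}\,\big(\sqrt{I(b)}+\epsilon|b|\big). \]
\end{lem}

\begin{proof}
Since $|b|_1\le\sqrt j|b|$, (\ref{heavy}) reduces the claim to the same claim for $S_n^T=(S_{n,k}^T)_k$, with $T$ large and fixed. Let $\eta\in(0,1/2)$, and take $T$ such that $C\eta_T\le\eta/2$ in (\ref{Gam}). By (\ref{V}) and the condition on $j_n$, w.h.p. all the unit vectors $b$ concerned satisfy
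\[ b'V(n)b\le v_b:=n\big(\sqrt{I(b)}+\eta\big)^2 . \]
Let $x_b=(1+\eta)\sqrt{2v_bj\log d}$. The increments of $b'S_n^T$ are at most $C_T\sqrt j$, and $\sqrt j\,x_b/v_b=O(j_n\sqrt{\log d/n})\to0$. For large $n$, Freedman's inequality gives
\[ \Pb\big(b'S_n^T\ge x_b,\ b'V(n)b\le v_b\big)\le d^{-(1+\eta)j}. \]
For each of the at most $d^j$ sets of $j$ lags, take an $\eta$-net of the corresponding unit sphere with at most $(3/\eta)^j$ points. As $\sum_{j\ge1}(3d^{-\eta}/\eta)^j\to0$, w.h.p. $b'S_n^T\le x_b$ on all these nets. The restriction of $S_n^T$ to any $j$ lags then has norm at most $C\sqrt{nj\log d}$. Since $\sqrt{I(\cdot)}$ is Lipschitz, every unit vector concerned satisfies $b'S_n^T\le\sqrt{2nj\log d}\,(\sqrt{I(b)}+C\eta)$, where $C$ does not depend on $\eta$ or $T$.
\end{proof}

The inequality $I\le\sigma^2Q$ may fail in some directions. The next lemma shows that only finitely many coordinates are responsible for this, which explains the constant (\ref{sigma}).

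\begin{lem}\label{split}
For each $\epsilon>0$ and each integer $l_0$, there is $L$ with the following property. For every $u\in\ell^1$ there is $l\in[l_0,L]$ such that the lag vector $b$ formed by the coordinates of $u$ at the lags $k>l$ satisfies $I(b)\le\sigma^2Q(u)+\epsilon|u|^2$.
\end{lem}

\begin{proof}
If $b$ is carried by lags $k>l$, then $b'X_0$ is centered and $\F_{-l}$-measurable. The variable $H=\E_{-1}\zeta_0^2-\sigma^2/\lambda_0$ is bounded, and it is centered by (\ref{sigma}). So
\[ |I(b)-\sigma^2Q(b)|=|\E[H(b'X_0)^2]|\le C\|\E_{-l}H\|_{r/(r-2)}|b|^2=o(1)|b|^2\qquad(l\to\infty), \]
by tail triviality. Likewise, $|\E[V\,b'X_0]|\le C\|\E_{-l}V-\E V\|_2|b|=o(1)|b|$ for each fixed $V\in L^2$.

Given $\eta>0$ and an integer $J\geq\eta^{-2}$, we can therefore choose $l_0<l_1<\dots<l_J=L$ successively so that
\[ I(b)\le\sigma^2Q(b)+\eta|b|^2,\qquad|\E[\lambda_0^{-1}(v'X_0)(b'X_0)]|\le\eta|v||b| \]
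whenever $b$ is carried by lags beyond $l_i$ and $v$ vanishes at the lags beyond $l_{i-1}$. For any $u$, one of the $J$ windows $(l_{i-1},l_i]$ carries a part $w$ of $u$ with $|w|\le\eta|u|$. Write $u=v+w+b$ accordingly. Then $Q(u)\ge Q(v+b)-C\eta|u|^2\ge Q(b)-C\eta|u|^2$. It remains to take $\eta$ small.
\end{proof}

The last lemma is the matching lower bound. Its proof is the classical truncated second moment method, applied to exponential martingales.

\begin{lem}\label{lower}
Let $d=O(n^{r/2-1})$ and $v=\E\zeta_0^2\,\E Z_0^2$. For each $\epsilon>0$, w.h.p.
\[ \max_{d/2<k\le d}S_{n,k}\ge(1-\epsilon)\sqrt{2vn\log d}. \]
\end{lem}

\begin{proof}
Let $v_T=\E w_0^T\,\E(Z_0^T)^2$, which tends to $v>0$ as $T\to\infty$. By (\ref{heavy}), it suffices to prove the claim for $S_{n,k}^T$ and $v_T$, with $T$ large and fixed.

Tail triviality gives $\Gamma_{kk}\to v_T$ as $k\to\infty$. By (\ref{Gam}), $\Gamma$ is a bounded operator on $\ell^2$, so $\sum_l\Gamma_{kl}^2\le C$ for each $k$. A greedy choice thus gives a set $\mathcal J\subset(d/2,d]$ with $|\mathcal J|\ge cd/\log^4d$ and $|\Gamma_{kl}|\le\log^{-2}d$ for $k\ne l$ in $\mathcal J$.

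Let $\tau$ be the first $i\le n$ at which $\max_{k,l\le d}|V_{kl}(i)-i\Gamma_{kl}|>n^{2/3}$, with $\tau=n$ if there is none. At time $\tau$ this maximum is at most $n^{2/3}+C_T$, and $\tau=n$ w.h.p. by (\ref{V}). Fix $\chi\in(0,1)$ and $h=\sqrt{2\chi\log d/(nv_T)}$. For a lag vector with $|b|_1\le2$, the variable
\[
\mathcal E(b)=\exp\Big\{hb'S_\tau^T-\sum_{t\le\tau}\log\E_{t-1}\exp\Big(h\zeta_t^T\sum_kb_kZ^T_{t-k}\Big)\Big\}
\]
has mean one. The increments are bounded, $nh^3\to0$ and $n^{2/3}h^2\to0$. A second order expansion therefore gives
\[ \mathcal E(b)=\exp\{hb'S_\tau^T-\tfrac12\tau h^2\,b'\Gamma b+o(1)\}, \]
with a remainder bounded by a deterministic null sequence. Let $\mathcal E_k=\mathcal E(e_k)$, where $e_k$ is the unit vector at lag $k$. We compare $\mathcal E_k\mathcal E_l$ with $\mathcal E(e_k+e_l)$, and $\mathcal E_k^\gamma$ with $\mathcal E(\gamma e_k)$. Uniformly over $k\ne l$ in $\mathcal J$, this yields $\E[\mathcal E_k\mathcal E_l]\le1+o(1)$ and
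\[
\E\mathcal E_k^\gamma\le d^{\chi\gamma(\gamma-1)+o(1)}\quad(1<\gamma\le2),\qquad
\E[\mathcal E_k^\gamma\one\{\tau=n\}]\le d^{-\chi\gamma(1-\gamma)+o(1)}\quad(0<\gamma<1).
\]

Take $\chi<\chi'<1$. The bound with $1<\gamma<\min(2,\chi'/\chi)$ gives $\E(\mathcal E_k\wedge d^{\chi'})\to1$. The average of $\mathcal E_k\wedge d^{\chi'}$ over $\mathcal J$ has second moment at most $1+o(1)+d^{\chi'}/|\mathcal J|=1+o(1)$. So it tends to $1$ in probability. For $0<\gamma<1$, we deduce that w.h.p.
\[
\frac12\le\max_{k\in\mathcal J}\mathcal E_k^{1-\gamma}\cdot\frac1{|\mathcal J|}\sum_{k\in\mathcal J}\mathcal E_k^\gamma\le\max_{k\in\mathcal J}\mathcal E_k^{1-\gamma}\ d^{-\chi\gamma(1-\gamma)+o_P(1)} .
\]
Hence $h\max_{k\in\mathcal J}S_{n,k}^T\ge(\chi+\chi\gamma-o_P(1))\log d$. It remains to take $\chi$ and $\gamma$ close to $1$.
\end{proof}

We can now prove the theorem.

\medskip\noindent\textbf{(1.)} We use the notation of Lemma \ref{reduc} and argue on the event $\{\wh m_n\ne m^*\}$, up to events of vanishing probability. By (\ref{key}) and Lemma \ref{trunc},
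\[ \kappa_nj\le C|u|_1|S_n|_\infty=o_P(\sqrt{n\log d}). \]
So $j\le j_n$ for some deterministic $j_n=o(\sqrt{n/\log d})$, and Lemma \ref{sparse} applies.

Split $u$ as in Lemma \ref{split}, with $l_0$ larger than the lags of $m^*$. The part $b$ has at most $j$ non-zero entries. The part $u-b$ lies in a fixed finite-dimensional space, so $(u-b)'S_n\le O_P(\sqrt n)|u|$. Since $d\to\infty$ and $Q(u)\ge c|u|^2$, Lemmas \ref{sparse} and \ref{split}, used with small enough tolerances, give
\[ u'S_n\le(1+\epsilon)\sqrt{2\sigma^2j\log d}\ \sqrt{nQ(u)} . \]
Insert this into (\ref{key}) and maximize over $nQ(u)$. After division by $j$, we obtain
\[ \kappa_n\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\,2\sigma^2\log d . \]
For small $\epsilon$ this contradicts the hypothesis on $\kappa_n$. Hence $\Pb(\wh m_n\ne m^*)\to0$. The rate in (\ref{cons}) follows from Proposition \ref{prop}(2).

\medskip\noindent\textbf{(2.)} Let $\theta_{k,h}$ be obtained from $\theta^*$ by setting $\beta_k=h$ and $\omega=\omega^*-h\mu$, so that $\wh\Delta_t=hZ_{t-k}$. Put $J=\E(1/\lambda_0)\,\E Z_0^2$ and $h=J^{-1}\sqrt{2v\log d/n}$, with $v$ as in Lemma \ref{lower}. For large $n$ and $d/2<k\le d$, we have $\theta_{k,h}\in\Theta(m^*\cup\{\beta_k\})$.

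The variable $z=hZ_{t-k}/\wh\lambda_t$ is at least $-h\mu/\uc$, which tends to $0$. So $2\psi(z)\le(1+o(1))z^2$. By (\ref{R}), $\max_t|\wh\lambda_t/\lambda_t-1|=o_P(1)$. Hence (\ref{ident}), (\ref{lin}) and (\ref{hess}) give, uniformly in $k$,
\[ 2G_n(\theta_{k,h})\ge2hS_{n,k}-nh^2J-o_P(\log d). \]
By Lemma \ref{lower}, the maximum over $k$ is at least $(2v/J-o_P(1))\log d$, and $v/J=\sigma^2$. Since $G_n(\wh\theta(m^*))=O_P(1)$, w.h.p. some $k$ satisfies $\wh C_n(m^*\cup\{\beta_k\})<\wh C_n(m^*)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th2}}

The following lemma uses the square root of a likelihood ratio, as in Barron and Cover (1991).

\begin{lem}\label{univ}
Under (\textbf{A1})--(\textbf{A4}), and for any $d\le n$, $\ \sup_{\theta\in\Theta_n}G_n(\theta)/s(\theta)=o_P(n^{1/r}\log n)$.
\end{lem}

\begin{proof}
Fix $\eta>0$. Let $K=\eta n^{1/r}$, $\lambda_t^K=\E_{t-1}(Y_t\wedge K)$ and $z_t=(\wh\lambda_t(\theta)/\wh\lambda_t)^{1/2}-1>-1$. Set
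\[ N_n(\theta)=\sum_t\{(Y_t\wedge K)\log(1+z_t)-\lambda_t^Kz_t\}. \]
Since $(1+z)^x\le1+xz$ for $x\in[0,1]$, successive conditioning gives $\E\exp(N_n(\theta)/K)\le1$. As $\E Y_0^r<\infty$, we have $\max_tY_t\le K$ w.h.p. On this event,
\[
G_n(\theta)=2N_n(\theta)+\sum_t\{2(\lambda_t^K-\wh\lambda_t)z_t-\wh\lambda_tz_t^2\}\le2N_n(\theta)+2\sum_t(\lambda_t-\lambda_t^K)+\sum_tR_t^2/\uc .
\]
The last two sums are $o_P(K)$, by (\ref{R}) and because $n\E(Y_0-K)_+=o(K)$.

Take nets as in the proof of Proposition \ref{prop}, now without the restriction $|u|\ge1/n$. By Markov's inequality, w.h.p. $N_n\le7Ks\log n$ on all of them. The function $G_n$ is Lipschitz for the distance of the nets, with constant $O_P(n^{3/2})$. So w.h.p. $G_n\le15Ks\log n$ on $\Theta_n$, and $\eta$ is arbitrary.
\end{proof}

\noindent\textbf{(1.)} Lemma \ref{reduc} applies. If $r<1+2\delta$, the first inequality of (\ref{key}) is w.h.p. incompatible with Lemma \ref{univ}, and the claim follows.

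Let $r\ge1+2\delta$. Since $u'S_n\le C\sqrt j\,|u|\,|S_n|_\infty$, the second inequality of (\ref{key}) implies $\kappa_n\le C|S_n|_\infty^2/n$. So it suffices to prove that $\max_{k\le d}|S_{n,k}|=o_P((nd)^{1/r})$; the other coordinates of $S_n$ are $O_P(\sqrt n)$, which is smaller.

Let $x=\eta(nd)^{1/r}$ and $v=n\log n$. As $\delta>r/2-1$, we have $v/x^2\le n^{-c}$ for large $n$, with $c>0$ independent of $\eta$. Let $D_t$ stand for $\pm\zeta_tZ_{t-k}$. By the uniform integrability in Lemma \ref{trunc}, w.h.p. $|D_t|\le x$ for all $t$ and $k$. W.h.p. also $\sum_t\E_{t-1}D_t^2\le C\sum_{i=1-d}^nZ_i^2\le v$ for all $k$.

For $h>0$ and $z\le x$, we have $e^{hz}\le1+hz+z^2e^{hx}/x^2$. Apply this to $D_t\wedge x$, whose conditional mean is non-positive, with $e^{hx}=x^2/v$. We get the Bennett-type bound
\[ \Pb\Big(\sum_tD_t\wedge x\ge\frac{2x}c,\ \sum_t\E_{t-1}D_t^2\le v\Big)\le e\,(v/x^2)^{2/c}\le e\,n^{-2}. \]
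A union bound gives $\max_k|S_{n,k}|\le2x/c$ w.h.p., and $\eta$ is arbitrary.

\medskip\noindent\textbf{(2.)} We use the subset INARCH models of Example \ref{ex}, with $[\underline\omega,\overline\omega]=[1/2,3]$ and $\varepsilon_l=l^{-1/4}$. Let $\eta_i=2^{-i}$. Choose increasing integers $n_i$ with $\kappa_{n_i}\le\eta_i^5\rho_{n_i}$ and $\eta_i^2\log n_i\ge1$, and set
\[ x_i=\lceil\eta_in_i^{1/r}\rceil,\qquad z_i=\lceil\eta_id_{n_i}^{1/r}\rceil. \]
We take the $n_i$ so large that $z_i\ge2$ and $\sum_ii(x_i/n_i+z_i/d_{n_i})\le1$. Let the $Y_t$ be i.i.d., with mass $i/n_i$ at $x_i$ and mass $i/d_{n_i}$ at $z_i$ for each $i\geq1$; masses add up if atoms coincide. The remaining mass is put at $1$. Then $\mu\in[1,2]$, $\var(Y_0)>0$ and $\E Y_0^r\le1+2\sum_ii(2\eta_i)^r<\infty$. So (\textbf{A1})--(\textbf{A4}) hold with $\theta^*=(\mu,0)$.

Let $n=n_i$, $x=x_i$ and $z=z_i$. With probability at least $1-e^{-i}$, there is a last $t_0\in[1,n]$ with $Y_{t_0}=x$. Given $t_0$, the earlier observations are still i.i.d. So w.h.p. there is $k^\circ\le d$ with $Y_{t_0-k^\circ}=z$.

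Fix a deterministic $h\in(0,n^{-1/4}]$. Let $\theta_{k,h}$ be as in the proof of Theorem \ref{th1}(2), and put
\[ H_t=\log\Big(1+\frac{hY_{t-k}}{\mu(1-h)}\Big),\qquad\text{so that}\qquad \log(1+hY_{t-k}/2)\le H_t\le2hY_{t-k}. \]
With $Y_t'=Y_t\one\{Y_t\ne x\}$, a direct computation gives
\begin{align*}
G_n(\theta_{k,h})={}&x\sum_t\one\{Y_t=x\}H_t+\sum_t(Y_t'-\E Y_0')H_t\\
&-x\,\Pb(Y_0=x)\sum_tH_t+\log(1-h)\sum_tZ_t-\mu\sum_t\psi(hZ_{t-k}/\mu).
\end{align*}
Since $H_t$ and $Y_t'$ are non-negative, $\E_{t-1}\exp\{-H_t(Y_t'-\E Y_0')\}\le\exp(H_t^2\,\E Y_0^2/2)$. So w.h.p., for all $k\le d$, the second term is at least $-2\log n-C\sum_tH_t^2$. For the other terms, we use three facts: $x\Pb(Y_0=x)\le Cx^{1-r}=o(n^{-1/2})$; $|\sum_tZ_t|\le\sqrt{n\log n}$ w.h.p.; and $\psi(y)\le y^2$ for $y\geq-1/2$. With the law of large numbers, we obtain a constant $C_0$, independent of $h$, such that w.h.p.
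\[ G_n(\theta_{k^\circ,h})\ge x\log(1+hz/2)-C_0(nh^2+\log n). \]
\begin{itemize}
\item If $r\ge1+2\delta$, take $h=xz/(8C_0n)$. Then $hz\to0$, and the bound is at least $cx^2z^2/n\ge c\eta_i^4\rho_n$.
\item If $r<1+2\delta$, take $h=n^{(1/r-1)/2}$. Then $hz\ge n^c$, and the bound is at least $c\eta_i\rho_n$.
\end{itemize}
In both cases $h\le n^{-1/4}$ for large $i$. The bound tends to infinity and is of larger order than $\kappa_n$, whereas $G_n(\wh\theta(m^*))=O_P(1)$. Hence $\Pb(\wh m_{n_i}=m^*)\to0$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}
Since $n^{1/r}\log n=o(\sqrt n)$, Lemmas \ref{reduc} and \ref{univ} give (\ref{cons}) for the penalty $\sqrt n$. Thus $\widetilde\theta\in\Theta(m^*)$ w.h.p., and $\widetilde\theta\to\theta^*$ in probability.

By (\ref{R}), $\max_tR_t=o_P(1)$, so we may replace $\wh\lambda_t$ by $\lambda_t$ in $\wh\sigma_n^2$. The functions $(Y_t/\lambda_t(\theta)-1)^2$ and $1/\lambda_t(\theta)$ are continuous on $\Theta(m^*)$ and bounded by $C(1+Y_t^2)$. The uniform ergodic theorem then gives $\wh\sigma_n^2\to\sigma^2$ in probability. The last claim follows from Theorem \ref{th1}(1). \hfill$\blacksquare$

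\end{document}
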